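\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\title[The VC-Dimension of Wedges]{The Wedges of 1-Bit Sensing Shatter\\ More Than Seven Points per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

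\begin{document}

\begin{abstract}
A 1-bit measurement tells two signals apart when it falls in a \emph{wedge}, the symmetric difference of two hemispheres. We ask how many points wedges can shatter. A wedge in $\R^n$ has fewer than $2n$ parameters, yet the answer is $(\kappa+o(1))n$ with $7.5\le\kappa\le 8.81$. The upper bound holds for symmetric differences in every class of $VC$-dimension $n$, so hemispheres are close to the worst case. The lower bound disproves a conjecture of Herbster, Rubenstein and Townsend. For $s$-sparse signals we find the $VC$-dimensions of hemispheres, wedges and noisy wedges up to an additive $O(s)$.
\end{abstract}

\maketitle

\section{Introduction}
In compressed sensing a signal $x\in\R^n$ with few nonzero coordinates is observed through a short vector $Ax\in\R^m$. A matrix is suited to this task when it nearly preserves distances between such signals, a condition known as the Restricted Isometry Property (RIP). The number of random measurements needed for an RIP depends on the complexity of the signal set. When each measurement is rounded to a single bit, a natural measure of that complexity is a Vapnik-Chervonenkis ($VC$) dimension. This paper is about the size of that dimension.

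\subsection{1-Bit Sensing and Wedges}
In the model of Boufounos-Baraniuk \cite{BB}, a matrix $A\in\R^{m\times n}$ defines a map into the Hamming cube $\mch^m=\{\pm1\}^m$ by
\[\Phi_Ax=\sgn(Ax),\qquad \sgn(0)=-1.\]
Let $H_x=\{p\in\Sp^{n-1}:\avg{p,x}>0\}$. A row of $A$ gives $x$ and $y$ different bits exactly when its direction lies in the wedge $W_{x,y}=H_x\triangle H_y$. Writing $\Sp^{n-1}_s$ for the $s$-sparse unit vectors, we put
\[H^{n,s}=\{H_x:x\in\Sp_s^{n-1}\},\qquad \mcw^{n,s}=\{W_{x,y}:x,y\in\Sp_s^{n-1}\}.\]
Bilyk-Lacey \cite{BL} used $VC$ theory for these classes to obtain a 1-bit RIP. Spencer \cite{S} extended it to measurements with white noise of variance $\sigma^2$. He replaced $x$ by $x_\sigma=(x,\sigma)/\sqrt{1+\sigma^2}\in\Sp^n$, which leads to the noisy wedges
\[\mcw_\sigma^{n,s}=\{W_{x_\sigma,y_\sigma}:x,y\in\Sp_s^{n-1}\}.\]

The argument in \cite{S} first estimates $VC(H^{n,s})$ and then passes to wedges by the general inequality
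\begin{equation}\label{E:ten}
VC(\mcc\triangle\mcc)\le 10\,VC(\mcc),\qquad \mcc\triangle\mcc=\{C\triangle C':C,C'\in\mcc\}.
\end{equation}
A wedge has twice as many parameters as a hemisphere, so one might expect the true factor to be $2$. Our question is how much of the factor $10$ is really present for wedges. It turns out that most of it is present for dense signals, while $2$ is correct for very sparse ones.

\section{Outline and Main Results}
We write $x\lesssim y$ or $x=O(y)$ when $|x|\le Cy$ for an absolute constant $C$. Logarithms are natural unless a base is shown. The first result, proved in Section~\ref{S:upper}, lowers the constant in \eqref{E:ten}.

\begin{thm}\label{T:upper}
Every class of sets $\mcc$ satisfies $VC(\mcc\triangle\mcc)\le 8.81\,VC(\mcc)$.
\end{thm}

The usual proof of \eqref{E:ten} squares the bound in Sauer's lemma, as in \cite{BEHW}. Done optimally it gives the constant $9.088\ldots$, and the same count underlies the bounds in \cite{MD,HRT}. The gain here comes from the polynomial method.

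Our main result is proved in Section~\ref{S:dense}. Since $VC(H^{n,n})=n$ (see \cite[Section 3.2]{S}), it shows that ordinary hemispheres come close to attaining Theorem~\ref{T:upper}.

\begin{thm}\label{T:main}
The limit $\kappa=\lim_{n\to\infty}VC(\mcw^{n,n})/n$ exists, and
\[7.5\le\kappa\le 8.81.\]
Moreover $VC(\mcw_\sigma^{n,n})/n\to\kappa$, uniformly in $\sigma\ge0$.
\end{thm}

Thus the best constant in \eqref{E:ten} also lies in $[7.5,\,8.81]$. The best earlier lower bound for wedges that we know is the elementary $2n-1$. Indeed, any signs on $2n-1$ real points are those of a product of two polynomials of degree less than $n$. The lower bounds of Eisenstat-Angluin \cite{EA} and Csik\'os-Mustafa-Kupavskii \cite{CMK} for $k$-fold unions give the order of growth in $k$, rather than the constant for two sets.

Herbster-Rubenstein-Townsend \cite{HRT} attach to a class $\mcc$ on $X$ the \emph{similarity class} $\mcc^{\mathrm{sim}}$, consisting of the sets $\{(p,p')\in X^2:1_C(p)=1_C(p')\}$ with $C\in\mcc$. They prove $VC(\mcc^{\mathrm{sim}})\le4.55\,VC(\mcc)$, give an example with ratio $2$, and conjecture that $2$ is the largest ratio possible. The conjecture fails for hemispheres.

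\begin{cor}\label{T:sim}
For $\mcc=H^{2n,2n}$ we have $VC(\mcc^{\mathrm{sim}})\ge(3.75-o(1))\,VC(\mcc)$.
\end{cor}

The lower bound on $\kappa$ has two steps. We first show that if two linear classifiers, each with its own $d$-dimensional input, realize \emph{most} labelings of $m$ points as their product, then wedges realize \emph{all} labelings of about $m/d$ points per dimension. Single hemispheres have no such principle: they realize most labelings of nearly $2n$ points \cite{Cover}, but shatter only $n$. We then construct such a pair of classifiers by the second moment method.

\begin{rem*}
We do not determine $\kappa$. A nonrigorous replica calculation of Barkai-Hansel-Kanter \cite{BHK} for the parity machine predicts that Gaussian inputs allow $m/d$ slightly above $8$. If so, our first step would give $\kappa>8$. Nothing below uses this prediction.
\end{rem*}

Section~\ref{S:sparse} treats sparse signals. Ahsen-Vidyasagar \cite{AV} proved
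\[s\big(\lfloor\log_2(n/s)\rfloor+1\big)\le VC(H^{n,s})\le 2s\log_2(en),\]
and \cite{S} gives the order $s\log(n/s)$. The lower bound is roughly the information in the support and signs of a signal. We show that each of the $s-1$ ratios between its nonzero entries is worth a further $\log_2\log_2(n/s)$ points, up to a constant.

\begin{thm}\label{T:sparse}
Let $L=\log_2(2n/s)$ and $v(n,s)=sL+(s-1)\log_2L$. For all $1\le s\le n$ and $\sigma\ge0$,
\[VC(H^{n,s})=v(n,s)+O(s),\]
while $VC(\mcw^{n,s})$ and $VC(\mcw^{n,s}_\sigma)$ both equal $2v(n,s)+O(s)$.
\end{thm}

For fixed $s$, this determines all three dimensions up to an additive constant. It also shows that the ratio of the wedge dimension to the hemisphere dimension tends to $2$ as $s/n\to0$.

\section{The VC-Dimension of Symmetric Differences}\label{S:upper}

\subsection{Shattering in Matrix Form}
A class $\mcc$ \emph{shatters} a finite set if its traces on that set include every subset, and $VC(\mcc)$ is the supremum of the sizes of shattered sets. Let $\odot$ denote the coordinatewise product. Taking the points as the rows of a matrix, we see that $VC(H^{n,s})\ge m$ if and only if $\Phi_A:\Sp_s^{n-1}\to\mch^m$ is onto for some $A\in\R^{m\times n}$. Similarly, $VC(\mcw^{n,s})\ge m$ if and only if
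\[\{\Phi_Ax\odot\Phi_Ay:x,y\in\Sp^{n-1}_s\}=\mch^m\]
for some $A$. Positive rescaling of rows or signals has no effect, so we do not normalize them.

\subsection{The Upper Estimate}
Theorem~\ref{T:upper} follows from a version of Sauer's lemma for sumsets. Its proof uses the degree reduction of Smolensky \cite{Sm}. Dvir-Moran \cite{DM} combined that reduction with the expansion of $f(x+y)$ for the opposite problem of bounding $|\mcc|$ in terms of $VC(\mcc\triangle\mcc)$. What matters here is that the reduction preserves disjointness.

\begin{lm}\label{T:sumset}
Let $C\subset\F_2^m$, viewed as a class of subsets of $[m]$, have $VC$-dimension at most $d$. Then $|C+C|$ is at most the number of pairs $(S,T)$ of disjoint subsets of $[m]$ with $|S|,|T|\le d$.
\end{lm}
\begin{proof}
Write $x^S=\prod_{i\in S}x_i$. If $|S|>d$, some pattern $c\in\F_2^S$ does not occur in $C$, so $\prod_{i\in S}(x_i+c_i+1)$ vanishes on $C$. By induction, each $x^S$ agrees on $C$ with a sum of monomials $x^{S'}$ with $S'\subset S$ and $|S'|\le d$.

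Any $f:C+C\to\F_2$ is the restriction of a multilinear polynomial. Hence $f(x+y)$ is a sum of monomials $x^Sy^T$ with $S\cap T=\emptyset$. On $C\times C$ we may reduce to $|S|,|T|\le d$, and the sets stay disjoint. The linear map sending $f$ to the function $f(x+y)$ on $C\times C$ is injective, so the lemma follows by comparing dimensions.
\end{proof}

Suppose that $VC(\mcc)=d$ and that $\mcc\triangle\mcc$ shatters $m$ points. The lemma, applied to the traces of $\mcc$, gives
\[2^m\le 7^{2d}\sum_{S\cap T=\emptyset}7^{-|S|-|T|}=49^d\left(\tfrac97\right)^m.\]
Since $\log49/\log(14/9)=8.808\ldots$, this proves Theorem~\ref{T:upper}.

\section{The VC-Dimension of Wedges}\label{S:dense}
Here we prove Theorem~\ref{T:main} and Corollary~\ref{T:sim}. Block diagonal matrices show that $VC(\mcw^{n,n})$ is superadditive in $n$. By Fekete's lemma and Theorem~\ref{T:upper}, $\kappa$ exists and is at most $8.81$. The trace of $\mcw_\sigma^{n,s}$ on the equator $\{p_{n+1}=0\}$ is $\mcw^{n,s}$, so
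\begin{equation}\label{E:noise}
VC(\mcw^{n,s})\le VC(\mcw^{n,s}_\sigma)\le VC(\mcw^{n+1,s+1}).
\end{equation}
This gives the assertion about noise. Next, the hemisphere of $(x,y)\in\R^{2n}$ separates $(p,0)$ from $(0,p)$ exactly when $p\in W_{x,y}$. Therefore the similarity class of $H^{2n,2n}$ has $VC$-dimension at least $VC(\mcw^{n,n})$, and the corollary follows from the theorem. It remains to prove $\kappa\ge7.5$.

\subsection{From Most Labelings to All Labelings}
For $A\in\R^{m\times d}$ let
\[\Sigma(A)=\{\Phi_Au:u\in\R^d,\ Au\text{ has no zero entry}\}.\]

\begin{prop}\label{T:lift}
Let $A,A'\in\R^{m\times d}$ and $0\le\varepsilon<1$. If $|\Sigma(A)\odot\Sigma(A')|\ge(1-\varepsilon)2^m$, then
\[\kappa\ge\frac{m}{d+\varepsilon m}.\]
\end{prop}

We place many copies of $A$ and $A'$ along the diagonals of a band matrix, on very different scales. As in Viro's patchworking \cite{V}, the growth rate of a signal's coordinates decides which diagonal determines the signs. Both signals can then use almost every column, and one of them can also choose a translate of $\Sigma(A)$. The translate is found by averaging, in the spirit of \cite{La}.

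\begin{proof}
Let $M=2^m$ and list $\mch^m=\{\tau_1,\dots,\tau_M\}$. Set $A_0=A'$ and $A_h=\diag(\tau_h)A$ for $1\le h\le M$. Fix an integer $k\ge1$ and a large $R$. Form a matrix with $k\times(k+M)$ blocks of size $m\times d$, in which
\[\text{block }(i,i+l)\text{ is }R^{-l^2}A_l\qquad(1\le i\le k,\ 0\le l\le M),\]
and all other blocks are zero. To its right append a matrix $V$ with $\lfloor\varepsilon k\rfloor m$ columns, any $\lfloor\varepsilon k\rfloor m$ rows of which are independent. A Vandermonde matrix will do. Call the result $B$. We claim that wedges shatter its $km$ rows when $R$ is large.

Fix $z=(z_1,\dots,z_k)\in(\mch^m)^k$. Given $h$, call $i$ \emph{good} if $\tau_h\odot z_i\in\Sigma(A)\odot\Sigma(A')$, and \emph{bad} otherwise. For uniformly random $h$, each $i$ is bad with probability at most $\varepsilon$. So we may fix $h$ with at most $\lfloor\varepsilon k\rfloor$ bad indices.

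For good $i$, choose $u_i,v_i\in\R^d$ such that $Au_i$ and $A'v_i$ have no zero entry and
\[\Phi_Au_i\odot\Phi_{A'}v_i=\tau_h\odot z_i.\]
For bad $i$, take $v_i=0$ and any $u_i$ for which $Au_i$ has no zero entry. Choose $w$ so that the $i$-th block of $Vw$ is $z_i\odot\tau_h\odot\Phi_Au_i$ for every bad $i$. Put $u_i=v_i=0$ for $i\notin[k]$. None of these vectors depends on $R$. Define
\[x=\big((R^{2hj}u_{j-h})_{j=1}^{k+M},\,0\big),\qquad y=\big((v_j)_{j=1}^{k+M},\,R^{-1/2}w\big).\]
The $i$-th blocks of $Bx$ and $By$ are
\begin{align*}
(Bx)_i&=R^{2hi+h^2}\Big(A_hu_i+\sum_{l\ne h}R^{-(l-h)^2}A_lu_{i+l-h}\Big),\\
(By)_i&=A'v_i+R^{-1/2}(Vw)_i+\sum_{l\ge1}R^{-l^2}A_lv_{i+l}.
\end{align*}
For large $R$, the sign vector of $(Bx)_i$ is $\tau_h\odot\Phi_Au_i$. That of $(By)_i$ is $\Phi_{A'}v_i$ when $i$ is good and $(Vw)_i$ when $i$ is bad. In both cases the product is $z_i$.

There are finitely many $z$, so one $R$ works for all of them. The matrix $B$ has $(k+M)d+\lfloor\varepsilon k\rfloor m$ columns, and we let $k\to\infty$.
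\end{proof}

\subsection{A Trellis Code Realized by Hemispheres}
Let $\gamma=(\gamma_{i,j})$, $1\le i\le m$, $0\le j\le m$, be an array of signs. Given $a_0\in\{\pm1\}$ and $e\in\{0,1\}^m$, define a counter $j_i$ and a word $a=(a_1,\dots,a_m)\in\mch^m$ by $j_0=0$ and
\begin{equation}\label{E:trellis}
j_i=e_1+\dots+e_i,\qquad a_i=a_{i-1}\,\gamma_{i,j_{i-1}}\,(-1)^{e_i}.
\end{equation}
When $\gamma\equiv1$ the counter records sign changes, as for polynomials. We will take $\gamma$ at random, so that two words are uncorrelated whenever their counters differ. This costs nothing in dimension.

\begin{lm}\label{T:realize}
For every $\gamma$ and $d\le m$ there is $A_\gamma\in\R^{m\times(d+1)}$ such that $\Sigma(A_\gamma)$ contains every word \eqref{E:trellis} with $j_m\le d$.
\end{lm}
\begin{proof}
Let $A_\gamma$ have entries $A_{ij}=16^{ij}\gamma_{1,j}\cdots\gamma_{i,j}$ for $0\le j\le d$. Let $t_1<\dots<t_J$ be the positions of the ones in $e$. Take $u_j=0$ for $j>J$ and
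\[|u_j|=16^{-\sum_{l=1}^{j}(t_l-1/2)}\qquad(0\le j\le J).\]
For $1\le j\le J$, the ratio $|A_{ij}u_j|/|A_{i,j-1}u_{j-1}|$ equals $16^{i-t_j+1/2}$. This is at least $4$ if $j\le j_i$ and at most $1/4$ otherwise. So the term $j=j_i$ of $(A_\gamma u)_i$ outweighs all the others together. On the interval $\{i:j_i=j\}$, both $a_i$ and $\sgn A_{ij}$ are multiplied by $\gamma_{i,j}$ in passing from $i-1$ to $i$. One choice of the sign of $u_j$ therefore gives $\sgn(A_{ij}u_j)=a_i$ on the whole interval.
\end{proof}

From now on
\[\alpha=\tfrac2{15},\qquad d=\lfloor\alpha m+m^{2/3}\rfloor.\]
Let $a_0$, $\tilde a_0$ and the entries of $\gamma$ be uniform signs, and let the entries of $e$ and $\tilde e$ be Bernoulli$(\alpha)$, all independent. Define $a$ and $\tilde a$ by \eqref{E:trellis}, using the same $\gamma$, and set
\[r_i=a_i\tilde a_i,\qquad D_i=j_i-\tilde j_i,\qquad G=\{\alpha m\le j_m\le d\}\cap\{\alpha m\le\tilde j_m\le d\}.\]
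The central limit theorem gives $\prb(G)\to1/4$. The process $D$ is a lazy symmetric walk, moving with probability $\beta=2\alpha(1-\alpha)$. The signs $r_i$ obey two rules.
\begin{itemize}
\item[(R1)] If $D_{i-1}=0$, then $r_i=r_{i-1}(-1)^{e_i+\tilde e_i}$.
\item[(R2)] Given $e,\tilde e$ with $D_{i-1}\ne0$, the sign $r_i$ is uniform and independent of $a_0$, $\tilde a_0$ and the first $i-1$ rows of $\gamma$.
\end{itemize}
For an event $F$, let $P_F(w)$ be the probability that $F$ occurs and exactly $w$ of $r_1,\dots,r_m$ equal $-1$. We compare this with $b(w)=2^{-m}\binom mw$.

\subsection{The Distance Distribution}
The constant $7.5$ comes from the following inequality. Put $p=\alpha/(1-\alpha)=2/13$. For $p<q\le1$ define $t=t(q)>0$ by
\begin{equation}\label{E:t}
t^2=\frac{q^2-p^2}{1-2p^2+p^2q^2}=\frac{169q^2-4}{161+4q^2}.
\end{equation}
As $q$ increases from $p$ to $1$, $t$ increases from $0$ to $1$.

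\begin{lm}\label{T:calc}
The function $f(q)=\log(1+t^2)-2\log\frac{1+q}{1+p}+2\alpha\log\frac qp$ is positive on $(p,1]$.
\end{lm}
\begin{proof}
Explicitly,
\[f(q)=\log\frac{157+173q^2}{161+4q^2}-2\log\frac{13(1+q)}{15}+\frac4{15}\log\frac{13q}2,\]
so $f(p)=0$ and
\[f'(q)=\frac{2\Pi(q)}{15q(1+q)(157+173q^2)(161+4q^2)},\]
where
\[\Pi(q)=50554-328601q+465337q^2+38122q^3+1384q^4-8996q^5.\]
The polynomial $\Pi$ is convex on $[0,1]$, with $\Pi(p)>0$, $\Pi(0.44)<-790$ and $278<\Pi(0.45)<279$. Hence on $[p,1]$ the function $f$ first increases, then decreases until a point $q_*\in(0.44,0.45)$, and then increases again. It suffices to check $f(q_*)>0$.

On $[q_*,0.45]$ we have $\Pi\le279$, and the denominator of $f'$ exceeds $2\cdot10^5$. Thus $f'<0.003$ there. Evaluating the three logarithms gives
\[f(0.45)>0.17124-0.45693+0.28621>0.0005.\]
Therefore $f(q_*)>0.0005-0.00003>0$.
\end{proof}

\begin{lm}\label{T:tail}
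For each $\theta>0$ there is $c>0$ such that, for all large $m$,
\[P_G(w)^2\le e^{-cm}\,b(w)\qquad\text{whenever }|w/m-1/2|\ge\theta.\]
\end{lm}
\begin{proof}
Fix $q\in(p,1)$ and put $\lambda=(1+q)/(1+p)$. Equation \eqref{E:t} can be rewritten as
\[(p+q)^2-t^2(1+pq)^2=2p(p+q)(1-t^2).\]
The right side is positive. It follows that the two numbers
\[\phi(\rho)=\frac{2p(1-t\rho)}{p+q-t\rho(1+pq)},\qquad\rho=\pm1,\]
are positive and satisfy
\begin{equation}\label{E:merge}
\tfrac12\sum_{\rho=\pm1}(1+t\rho)\phi(\rho)=1.
\end{equation}
Let $\phi_i=\phi(r_i)$ if $D_i=0$, and $\phi_i=1$ otherwise. We claim that
\[Y_i=\lambda^{-i}\,(q/p)^{\min(j_i,\tilde j_i)}\,\phi_i\prod_{l=1}^i(1+tr_l)\]
is a martingale when step $i$ reveals $e_i$, $\tilde e_i$ and row $i$ of $\gamma$.

Suppose $D_{i-1}\ne0$. By (R2) and \eqref{E:merge}, the factor $(1+tr_i)\phi_i$ has conditional mean $1$ for each value of $(e_i,\tilde e_i)$. The minimum increases exactly when the smaller counter does, and $1-\alpha+\alpha q/p=\lambda$, as required.

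Suppose $D_{i-1}=0$ and $r_{i-1}=\rho$. Neither counter, both counters, or exactly one counter moves, with probabilities proportional to $1$, $p^2$ and $2p$. By (R1), the martingale property at this step reads
\[(1+p)^{-2}\big[(1+pq)(1+t\rho)\phi(\rho)+2p(1-t\rho)\big]=\lambda\phi(\rho).\]
This holds by the definition of $\phi$, and the claim follows.

On $G$ both counters end at $\alpha m$ or above. So $\E Y_m=\E Y_0$ implies
\[P_G(w)\,(1+t)^{m-w}(1-t)^w(q/p)^{\alpha m}\le C_q\lambda^m,\]
where $C_q$ depends only on $q$. Write $\omega=w/m$, and let $\KL$ denote the relative entropy of Bernoulli laws. We have the standard bound $b(w)\ge(m+1)^{-1}e^{-m\KL(\omega\|1/2)}$. Put
\[\omega_t=\frac{(1-t)^2}{2(1+t^2)},\qquad\text{so that}\qquad1-\omega_t=\frac{(1+t)^2}{2(1+t^2)}.\]
The two estimates combine to give
\begin{equation}\label{E:rate}
\frac{P_G(w)^2}{b(w)}\le C_q^2(m+1)\exp\Big(m\big[\KL(\omega\|\omega_t)-f(q)\big]\Big).
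\end{equation}

Each $\omega\in(0,1/2)$ equals $\omega_t$ for some $q\in(p,1)$, and then the bracket is negative by Lemma~\ref{T:calc}. For $\omega=0$ it is negative when $q$ is near $1$, because $f(1)>0$. By continuity in $\omega$ and compactness, there are finitely many values of $q$ and a $c>0$ such that at each $\omega\in[0,1/2-\theta]$ one of these values makes the bracket at most $-2c$. Finally, changing the sign of $a_0$ shows $P_G(w)=P_G(m-w)$.
\end{proof}

\subsection{The Second Moment}
The next statement and Proposition~\ref{T:lift} give $\kappa\ge1/\alpha=7.5$, which completes the proof of Theorem~\ref{T:main}.

\begin{prop}\label{T:most}
As $m\to\infty$ there are $A,A'\in\R^{m\times(d+1)}$ with $|\Sigma(A)\odot\Sigma(A')|\ge(1-o(1))2^m$.
\end{prop}
\begin{proof}
Let $\mu_\gamma$ be the law of $a$ given $\gamma$ and given $\alpha m\le j_m\le d$. Take an independent copy $\gamma'$ of $\gamma$ and an independent uniform permutation of $[m]$. Let $A=A_\gamma$. Let $A'$ and $\mu'$ be obtained from $A_{\gamma'}$ and $\mu_{\gamma'}$ by applying this permutation to rows and coordinates. By Lemma~\ref{T:realize}, the convolution $\nu=\mu_\gamma*\mu'$ on the group $(\mch^m,\odot)$ is supported in $\Sigma(A)\odot\Sigma(A')$. By Cauchy-Schwarz its support has at least $1/\sum_z\nu(z)^2$ points. So it is enough to prove
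\[\E\,2^m\sum_z\nu(z)^2=1+o(1).\]

For $\xi\subset[m]$ write $r^\xi=\prod_{i\in\xi}r_i$, and for an event $F$ put $N_k(F)=\sum_{|\xi|=k}\E[r^\xi1_F]$. The Fourier-Walsh coefficients of $\mu_\gamma$ satisfy $\E\,\widehat{\mu_\gamma}(\xi)^2=\E[r^\xi\mid G]$. Parseval's identity, averaged over the permutation, gives
\[\E\,2^m\sum_z\nu(z)^2=1+\prb(G)^{-2}\sum_{k=1}^m\binom mk^{-1}N_k(G)^2.\]
We show that the last sum tends to zero.

Condition on $e$ and $\tilde e$, and join $i$ to $i+1$ whenever $D_i=0$. This divides $[m]$ into intervals. By (R1) and (R2), on each interval $r$ is a fixed pattern times a uniform sign, and these signs are independent. Hence $\E[r^\xi\mid e,\tilde e]=0$ unless $\xi$ meets every interval in an even number of points. In that case $\xi=\{i_1<\dots<i_{2l}\}$ and
\begin{equation}\label{E:even}
D_i=0\quad\text{for }i_{2h-1}\le i<i_{2h},\quad h=1,\dots,l.
\end{equation}
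In particular $N_k(G)=0$ for odd $k$.

\emph{Small $k$.} Let $k=2l$, put $i_0=1$, and set $g_h=i_{2h-1}-i_{2h-2}+1$. Then $g_h\ge1$ and $\sum_h g_h\le m$. By the Markov property and the bound $\prb(D_g=0)\le Cg^{-1/2}$, the event \eqref{E:even} has probability at most
\[\prod_{h=1}^lCg_h^{-1/2}(1-\beta)^{i_{2h}-i_{2h-1}-1}.\]
Summing over $\xi$, we obtain
\[|N_k(G)|\le\Big(\frac C\beta\Big)^l\sum_{g_1+\dots+g_l\le m}\ \prod_hg_h^{-1/2}
\le\Big(\frac{eC}\beta\sum_{g\ge1}g^{-1/2}e^{-gl/m}\Big)^l\le\Big(\frac{C_1m}k\Big)^{k/4}\]
for an absolute $C_1\ge1$. Since $\binom mk\ge(m/k)^k$, the $k$-th term of our sum is at most $(C_1k/m)^{k/2}$. Put $c_1=1/(4C_1)$. The terms with $k\le c_1m$ total $o(1)$ by dominated convergence.

\emph{Large $k$.} Let $F$ be the event that $G$ occurs and $D$ returns to zero more than $c_1m/2$ times by time $m$. By \eqref{E:even}, $N_k(G)=N_k(F)$ for $k>c_1m$. If $T$ is the return time of the walk, then for $u>0$
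\[\prb(F)\le e^{um}\big(\E e^{-uT}\big)^{c_1m/2}.\]
Since $\E T=\infty$, a small fixed $u$ gives $\prb(F)\le e^{-c_2m}$ with $c_2>0$. Now apply Parseval's identity to the measure $\prb(F,\ r\in\cdot\,)$, averaged over permutations of the coordinates:
\[\sum_{k>c_1m}\binom mk^{-1}N_k(G)^2\le\sum_{k=0}^m\binom mk^{-1}N_k(F)^2=\sum_{w=0}^m\frac{P_F(w)^2}{b(w)}.\]
Choose $\theta>0$ so that $b(w)\ge e^{-c_2m}$ when $|w/m-1/2|<\theta$ and $m$ is large. Each such $w$ contributes at most $e^{-c_2m}$. Every other $w$ contributes at most $e^{-cm}$ by Lemma~\ref{T:tail}, because $F\subset G$. The sum is therefore $o(1)$.
\end{proof}

\section{The VC-Dimension of Sparse and Noisy Wedges}\label{S:sparse}
We now prove Theorem~\ref{T:sparse}.

\subsection{Counting Sign Patterns}
The upper bounds refine the count in \cite{S}. Treating the noise as one more coordinate, as in \eqref{E:noise}, would lose too much. We use instead the familiar device of charging each cell to its lowest point.

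\begin{lm}\label{T:cells}
For $A\in\R^{m\times s}$ and $\eta\in\R^m$, the map $x\mapsto\sgn(Ax+\eta)$ takes at most $2^s\sum_{j<s}\binom mj$ values on $\Sp^{s-1}$.
\end{lm}
\begin{proof}
Lowering the entries of $\eta$ by sufficiently small amounts destroys no value of the map. A linear image of $\Sp^{s-1}$ in $\R^s$ has measure zero, so we may assume that $Ax+\eta$ has fewer than $s$ zero entries for every unit $x$. For $J\subset[m]$, let $S_J$ be the set of unit vectors at which the entries in $J$ vanish. It is empty, a point, or a round sphere. A generic linear functional has at most two local minima on each $S_J$.

Given a value $z$, minimize this functional over the unit vectors with $z_i(Ax+\eta)_i\ge0$ for all $i$. Let $J$ be the set of entries vanishing at a minimizer. Then $|J|<s$, and the minimizer is a local minimum on $S_J$. This point and $(z_i)_{i\in J}$ determine $z$. So there are at most $\sum_{j<s}2^{j+1}\binom mj$ values.
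\end{proof}

For $m\ge s$ we have $\sum_{j<s}\binom mj\le e^s(m/s)^{s-1}$. There are at most $(en/s)^s$ supports. Hence the number $Q$ of traces on $m$ points of sparse hemispheres, with or without noise, satisfies
\[\log_2Q\le s(L+3)+(s-1)\log_2(m/s).\]
Shattering requires $m\le\log_2Q$ for hemispheres and $m\le2\log_2Q$ for wedges. Either inequality forces $m/s\lesssim L$. Substituting this back gives all the upper bounds in Theorem~\ref{T:sparse}.

\subsection{Attaining the Count}
We must make the ratio of two coefficients carry information, without wasting any of the information carried by the choice of the two columns. The first step is a pair of encodings of $\mch^{10}$, between which the ratio switches.

\begin{lm}\label{T:gadget}
There are $\rho>1$ and sets $U,V\subset\R^{10}$ with $|U|=2^2$ and $|V|=2^8$ such that the following holds. Sixteen elements of $V$ are called active, eight with label $0$ and eight with label $1$.
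\begin{enumerate}
\item The map $(u,v)\mapsto\sgn(u+\tau v)$ is a fixed bijection $\pi_-:U\times V\to\mch^{10}$ for $1/\rho<\tau<1$, and a fixed bijection $\pi_+$ for $1<\tau<\rho$.
\item If $\pi_-(u,v)=\pi_+(u',v')$, then either $v=v'$ is inactive, or $v$ and $v'$ are active with opposite labels.
\end{enumerate}
\end{lm}
\begin{proof}
The eight lines through $0\in\mathbb C$ at angles $j\pi/8$ cut the plane into sixteen sectors. Let $\Lambda:\mathbb C\to\R^8$ be the real linear map listing the signed distances to these lines. The sign vectors of the sectors form a set $Z\subset\mch^8$ of size sixteen.

Let $\zeta=e^{i\pi/4}$, and consider the sixteen pairs of an even residue $a$ and an odd residue $b$ modulo $8$. They are $\{j,j+1\}$ and $\{j-1,j+2\}$ for $j\in\mathbb Z/8$. For both pairs belonging to $j$, the sum $\zeta^a+\zeta^b$ lies on the open ray at angle $(2j+1)\pi/8$. Their odd members differ by $2$, and the two points $\zeta^b$ lie on opposite sides of the ray. So for $\tau\ne1$ near $1$, the two points $\zeta^a+\tau\zeta^b$ occupy the two sectors next to this ray, and they trade sectors as $\tau$ crosses $1$. Every sector is next to exactly one such ray.

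Fix a bijection $a\mapsto\epsilon_a$ from the even residues to $\mch^2$, and let $U$ consist of the vectors $(\Lambda\zeta^a,\epsilon_a)$. The active elements of $V$ are $(\Lambda\zeta^b,3w)$ with $b$ odd and $w\in\mch^2$, labeled according to $b$ modulo $4$. On each side of $\tau=1$, their pairs with $U$ map bijectively onto $Z\times\mch^2$, and crossing $1$ changes the label of each preimage. The $240$ inactive elements are $(3z,0)$ with $z\in\mch^8\setminus Z$. They produce the remaining vectors $(z,\epsilon_a)$, for all $\tau$ near $1$.
\end{proof}

Next we throw many such switches one after another. This is Knuth's trick of complementing a prefix \cite{K}, combined with a parity check of Hamming type.

\begin{lm}\label{T:chain}
Let $T\ge128$ and $\lambda_t=\rho^{-t/T}$. There is $K\subset V^T$ with $|K|\le2^{8T+7}/T$ such that every $z\in\mch^{10T}$ has the form
\[z=\big(\sgn(u_t+\tau\lambda_tv_t)\big)_{t=1}^T,\qquad u\in U^T,\ v\in K,\ \tau>0.\]
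\end{lm}
\begin{proof}
For $0\le j\le T$, the value $\tau=\rho^{(j+1/2)/T}$ applies $\pi_+$ in the blocks $t\le j$ and $\pi_-$ in the rest. It therefore gives $z$ a unique preimage $(u^{(j)},v^{(j)})\in U^T\times V^T$. All the words $v^{(j)}$ have the same active positions. As $j$ increases, their labels are complemented one at a time from the left.

Choose $N=2^k$ with $T/64<N\le T/32$, and list $\F_2^k=\{c_0,\dots,c_{N-1}\}$. Let $K$ contain all words with fewer than $N$ active letters. Let it also contain every other word whose first $N-1$ labels $\beta_1,\dots,\beta_{N-1}$ satisfy
\[\sum_{l=1}^{N-1}\beta_l(c_l+c_{l-1})=0.\]
Complementing the first $h$ labels adds $c_h+c_0$ to this sum, and these increments exhaust $\F_2^k$. So some $v^{(j)}$ lies in $K$.

In a uniform word of $V^T$ the number of active letters is Binomial$(T,1/16)$. By Chebyshev's inequality it is less than $N$ with probability at most $60/T$. Given the active positions the labels are uniform, so the parity check holds with probability $1/N<64/T$. Thus $|K|\le124\cdot2^{8T}/T$.
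\end{proof}

Let $\ell=\lfloor\log_2(n/s)\rfloor$ and $T=\lfloor\ell/10\rfloor$. If $T<128$ then $v(n,s)=O(s)$, and the lower bounds are trivial. Otherwise put $g=\lfloor\log_2T\rfloor-7\ge0$, so that $|K|\le2^{8T-g}$.

We build a matrix $A$ whose rows are divided into groups $J_1,\dots,J_{s-1}$ and $I_1,\dots,I_s$, with
\[|J_j|=10T,\qquad|I_j|=\ell-2T\,1_{\{j<s\}}-(8T-g)\,1_{\{j>1\}}\ge0.\]
There are $s\ell+(s-1)g$ rows in all. A column of \emph{type} $j$ consists of
\begin{itemize}
\item an element of $U^T$ on $J_j$, if $j<s$;
\item a vector $(\lambda_tv_t)_{t=1}^T$ with $v\in K$ on $J_{j-1}$, if $j>1$;
\item a sign vector on $I_j$, and zeros in all other rows.
\end{itemize}
There are at most $2^\ell\le n/s$ columns of each type. Let $A$ contain them all, padded with zero columns to make $n$.

Given a sign vector $z$ on the rows, Lemma~\ref{T:chain} provides a triple $(u,v,\tau_j)$ for its restriction to each $J_j$. Together with the restrictions of $z$ to the sets $I_j$, these triples select one column of each type. Give the selected columns the coefficients $x_1=1$ and $x_{j+1}=\tau_jx_j$. Only types $j$ and $j+1$ are nonzero on $J_j$, and only type $j$ is nonzero on $I_j$. So this $s$-sparse combination has sign vector $z$. Hence
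\[VC(H^{n,s})\ge s\ell+(s-1)g=v(n,s)-O(s).\]

Finally, let $A$ have $\lfloor n/2\rfloor$ columns and let $\Phi_A$ map the $s$-sparse vectors onto the cube. For the matrix $\diag(A,A)$, the signals $(x,0)$ and $(0,y)$ give the product $(-\Phi_Ax,-\Phi_Ay)$, which is an arbitrary sign vector. With \eqref{E:noise} this yields
\[VC(\mcw^{n,s}_\sigma)\ge VC(\mcw^{n,s})\ge2\,VC(H^{\lfloor n/2\rfloor,s})\ge2v(n,s)-O(s),\]
and Theorem~\ref{T:sparse} is proved.

\end{document}
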